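# How Large Must a Hall of Fame Be? Memory for Competitive Coevolution under Worst-Case Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many old champions competitive coevolution must remember in order to avoid cycling. In our model, an arbitrary and possibly adversarial search supplies each side of a win/lose game with a champion that defeats the opposing "hall of fame." The arms race ends when no opponent can defeat all of one hall. For games with $n$ strategies per side, we show that the critical hall size is $(1+o(1))\log_2 n$, the length of the genome in bits. Slightly below this size, there are games in which no race ends. With $(1+\delta)\log_2 n$ places, for fixed $\delta>0$, a "harmonic hall of fame" ends the race in a number of generations polynomial in $n$, with high probability. This method keeps a champion to age $j$ with probability proportional to $1/j$. With $O(\log^2 n)$ places it needs $O(n)$ generations, which is optimal in the worst case even for unlimited memory. In contrast, every deterministic rule that keeps $s$ champions, chosen by their ages and their results against one another, can be made to cycle forever in a game with $O(s^5)$ strategies. We also treat approximate equilibria, and infinite games of finite Littlestone dimension.

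## 1 Introduction

In competitive coevolution, a population of *hosts* and a population of *parasites* are each selected for success against the other. The hope is for an arms race of steadily stronger strategies. The familiar danger is a cycle, in which an old weakness returns once the opponents that exploited it have disappeared. Rosin and Belew (1997) proposed the *hall of fame* as a remedy: store each generation's champion, and test later individuals against a random sample of the stored ones. Pools of past opponents are now also common in self-play reinforcement learning (Bansal et al., 2018).

The reason a hall of fame should work is that champions which defeat *all* earlier opponents cannot cycle. This argument no longer applies once the hall is sampled or pruned. It leaves open how many champions must be kept, and which ones.

In this paper we answer these questions for worst-case search, where nothing is assumed about a champion except that it defeats the opposing hall. Let each side have $n$ strategies. A classical argument shows that halls slightly smaller than $\log_2 n$ cannot always stop a cycle. Our first main result is that halls slightly larger than this can, in time polynomial in $n$ (Theorem 5). The method gives each champion a random, heavy-tailed lifetime and uses no performance information. With $O(\log^2 n)$ places, its worst-case speed is within a constant factor of a hall that never forgets (Theorem 4).

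Our second main result concerns deterministic rules that prune by age and by games among the stored champions. Such rules need $\Omega(n^{1/5})$ places merely to ensure that the race ever ends (Theorem 11). For rules that do not inspect genomes, randomization therefore reduces the required memory from exponential to linear in the genome length. The choice of distribution also matters: testing against the latest champion and $s$ uniformly sampled ones can take $\exp(\Omega(n/s^3))$ generations (Theorem 12).

## 2 Motivation

### 2.1 Earlier Guarantees

Rosin and Belew (1996) analyze competitive algorithms in which new strategies must defeat all earlier opposition. Later methods with guarantees include the Nash memory (Ficici & Pollack, 2003), the monotonic Pareto archive (de Jong, 2007), and the double oracle algorithm (McMahan, Gordon, & Blum, 2003). Assos et al. (2023) bound the iterations of a double oracle method by an exponential in the Littlestone dimension of the game. All of these guarantees let the archive grow as needed. We know of no earlier polynomial bound on the length of a race with an archive of polylogarithmic size.

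### 2.2 A Model of the Arms Race

A game consists of countable sets of hosts and parasites. We write $A(x,y)=1$ if host $x$ defeats parasite $y$, and $A(x,y)=-1$ if $y$ defeats $x$. Except in Section 4.5, each side has at most $n$ strategies, and $b=\log_2 n$.

Each side has a *hall*, an initially empty list of its earlier champions. In generation $t$, the *search* supplies a host $x_t$ that defeats the whole parasite hall and a parasite $y_t$ that defeats the whole host hall. An *archive rule* then chooses the next halls from the present members and the two newcomers.

A hall is a *cover* if every possible opponent loses to at least one of its members. The race ends when either hall is a cover, which is exactly when the required champions do not both exist. The *duration* $D$ is the number of completed generations. Section 6.1 relates covers to perfect strategies.

The search may know the game, the archive rule, and all random choices the rule has made so far. It does not know the rule's future random choices.

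### 2.3 Two Limits

If nothing is ever dropped, then $D\le 2n$. Indeed, for $t\ge r+2$ the parasite $y_{r+1}$ defeats $x_r$ and loses to $x_t$, so $x_t\ne x_r$. The following simple bounds apply to every rule. The first is the argument of Erdős (1963), written for two populations.

**Proposition 1** *(a) If $n\ge4$ and $1\le s\le b-2\log_2 b$, some game has no cover with at most $s$ members. (b) Some game and search give $D\ge n$ under every archive rule.*

**Proof:** For (a), choose the outcomes by fair coin flips. A given set of $s$ strategies on one side is a cover with probability $(1-2^{-s})^n\le e^{-b^2}$. There are at most $2n^s\le 2\cdot2^{b^2}$ such sets, and $2(2/e)^{b^2}<1$.

For (b), let both sides have strategies $1,\dots,n$, let $x$ defeat $y$ when $x\ge y$, and take $x_t=y_t=t$. □

## 3 Methods

### 3.1 The Harmonic Hall of Fame

The method has a *rate* $c>0$. After $x_r$ and $y_r$ have been supplied, we draw $\xi_r$ uniformly from $(0,1)$ and give the pair the lifetime
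$$\tau_r=\lfloor c/\xi_r\rfloor .$$
The pair is in the halls during generations $r+1,\dots,r+\tau_r$. It survives to age $j$ with probability
$$p_j=\min(1,c/j).$$
Let $S_t$ be the set of generations whose champions are in the halls in generation $t$. Each hall has size $|S_t|$.

We may also impose a *capacity* $s$, by refusing pair $r$ when $|S_r|\ge s$. Let $J_r=0$ if pair $r$ is refused and $J_r=1$ otherwise. The lifetime is drawn in either case. Only Theorem 5 uses a capacity.

### 3.2 Size of the Hall

Fix a horizon $T$, let $H_T=\sum_{j\le T}1/j$, and suppose there is no capacity. For $t\le T$, the size $|S_t|$ is a sum of independent indicators with total mean at most $cH_T$. Hence
$$E\,e^{|S_t|}\le e^{(e-1)cH_T}.\tag{1}$$
By Markov's inequality and a union bound, with probability at least $1-1/T$,
$$\max_{t\le T}|S_t|\le 2cH_T+2\ln T.\tag{2}$$

The average size $\bar S=\frac1T\sum_{t\le T}|S_t|$ equals $\frac1T\sum_{r\le T}\min(\tau_r,T-r)$. Write $m=E\bar S$. We have $\sum_{r<t\le T}1/(t-r)=T(H_T-1)$, and $\sum_{j\le c}(c/j-1)\le c\ln c$ when $c\ge1$. Also $E\min(\tau_r,T)^2=\sum_{j\le T}(2j-1)p_j\le 2cT$. These facts give
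$$m\ge c(H_T-1)-c\max(0,\ln c),\qquad \operatorname{Var}\bar S\le 2c.\tag{3}$$

## 4 Analysis

### 4.1 Definitions

If the race ends before generation $T$, we continue it with arbitrary champions, so that all quantities are defined. The *arms race diagram* is the $T\times T$ matrix $A(x_t,y_r)$. Its *diversity* $V$ is the smaller of its number of distinct rows and its number of distinct columns.

For $r<t$, the results of the two newer champions against the two older ones are
$$\alpha_{tr}=A(x_t,y_r),\qquad \beta_{tr}=-A(x_r,y_t).$$
A result of $-1$ is an *upset*. The *lead* $\Lambda$ and the *upset mass* $U$ are
$$\Lambda=\frac1{2T}\sum_{r<t\le T}\frac{\alpha_{tr}+\beta_{tr}}{t-r},\qquad
U=\frac1{2T}\sum_{r<t\le T}\frac{\mathbf 1[\alpha_{tr}=-1]+\mathbf 1[\beta_{tr}=-1]}{t-r}.$$
They satisfy
$$\Lambda=H_T-1-2U.\tag{4}$$

We will show that a long run with little diversity must have many upsets, and that the search cannot hide many upsets from the hall.

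### 4.2 Progress and Diversity

We use the following identity of Stein and Weiss (1959). If $G\subset\mathbb R$ has finite measure and $F(u)=\mathrm{p.v.}\int_G dw/(u-w)$, then for every $\lambda>0$ the set $\{u:|F(u)|>\lambda\}$ has measure $2|G|/\sinh\lambda$.

Fishelson and Mohri (2026) recently applied harmonic weights and the Hilbert transform to calibrated forecasting, and a discrete form of this identity is used for that purpose in *Sharp bounds* (2027). Lemma 2 is an estimate of the same kind.

**Lemma 2** *For any sequences of champions, $\Lambda\le\ln V+2$.*

**Proof:** For a nonempty $C\subseteq\{1,\dots,T\}$, put $\rho=|C|/T$ and $h_C(t)=\sum_{r\in C,\,r\ne t}1/(t-r)$. We first show that
$$\sum_{t=1}^T|h_C(t)|\le 2|C|\,\bigl(\ln(1/\rho)+2\bigr).\tag{5}$$
Take $G=\bigcup_{r\in C}[r-1,r]$. Splitting at $\lambda=2\rho$ gives
$$\int_0^T|F|\le 2\rho T+\int_{2\rho}^\infty\frac{2|C|}{\sinh\lambda}\,d\lambda=2|C|(1+\ln\coth\rho).$$
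Since $\rho\coth\rho\le\coth1$, this is at most $2|C|(\ln(1/\rho)+1.3)$.

Next, $\int_{t-1}^tF=\sum_{r\in C}\kappa_{t-r}$, where $\kappa_j=\int_{j-1}^j\ln|1+1/w|\,dw$. Here $\kappa_0=0$ and $\kappa_{-j}=-\kappa_j$. For $j\ge1$, convexity gives $\kappa_j=\int_{j-1}^j\int_0^1\frac{dz\,dw}{w+z}\ge1/j$. The sum of $\kappa_1,\dots,\kappa_j$ is $(j+1)\ln(j+1)-j\ln j$. So $\sum_{j\ge1}(\kappa_j-1/j)$ is one minus Euler's constant, which is less than $1/2$. Thus $\sum_t|h_C(t)|\le\int_0^T|F|+|C|$, proving (5).

Now partition the generations into classes $C$ with identical columns. Then
$$2T\Lambda=\sum_{t\ne r}\frac{A(x_t,y_r)}{t-r}\le\sum_C\sum_t|h_C(t)|.$$
By (5), $\Lambda$ is at most 2 plus the entropy of the partition. This entropy is at most the logarithm of the number of classes. The same argument applies to rows. □

### 4.3 Testing Against the Hall

For a function $f$ on $\{-1,1\}$, define
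$$\mathrm{Obs}(f)=\frac1{2T}\sum_{t\le T}\sum_{r\in S_t}\bigl(f(\alpha_{tr})+f(\beta_{tr})\bigr),$$
$$\mathrm{All}(f)=\frac1{2T}\sum_{r<t\le T}J_r\,p_{t-r}\bigl(f(\alpha_{tr})+f(\beta_{tr})\bigr).$$
The first sum covers the games actually played. The second covers all earlier opponents, including forgotten ones. Since the search adapts to the hall, we compare the two by a martingale argument, as in adversarially robust sampling (Ben-Eliezer & Yogev, 2020).

**Lemma 3** *For every search and every $f:\{-1,1\}\to[-\infty,\infty)$,*
$$E\exp\bigl(\mathrm{Obs}(f)-\mathrm{All}(e^f-1)\bigr)\le n .$$

**Proof:** Fix $t$ and a host $x$. Put $g_r=e^{f(A(x,y_r))}-1$ and
$$Z_t(x)=\prod_{r<t}\bigl(1+\mathbf 1[r\in S_t]\,g_r\bigr)\,e^{-J_rp_{t-r}g_r}.$$
Just before $\tau_r$ is drawn, $g_r$, $J_r$ and all earlier factors are determined. The conditional mean of factor $r$ is $(1+z)e^{-z}\le1$, where $z=J_rp_{t-r}g_r$. All factors are nonnegative, so $EZ_t(x)\le1$. Therefore $EZ_t(x_t)\le\sum_xEZ_t(x)\le n$.

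The corresponding variable for $y_t$ obeys the same bound. The exponential in the lemma is the geometric mean of these $2T$ variables, which is at most their arithmetic mean. □

### 4.4 Duration and Critical Size

Three choices of $f$ give three theorems.

**Theorem 4** *For the harmonic hall with rate $c$, every search, and all $T\ge1$ and $v>0$,*
$$P(D\ge T\text{ and }V\le v)\le n\,(e^3v/T)^{c/2}.$$
*In particular, let $0<\eta\le1$ and $c=4/\eta$. With probability at least $1-2/n$, we have $D\le e^3n^{1+\eta}$, and the halls have $O(\eta^{-1}\log n)$ members throughout the race.*

**Proof:** Take $f(1)=0$ and $f(-1)=-\infty$, and suppose $D\ge T$. No observed game is an upset, so $\mathrm{Obs}(f)=0$. Every lifetime is at least $\lfloor c\rfloor$, so upsets occur only at ages $j>c$, where $p_j=c/j$. Hence $-\mathrm{All}(e^f-1)=cU$.

If also $V\le v$, then Lemma 2 and (4) give $2U\ge\ln(T/v)-3$. Lemma 3 and Markov's inequality prove the first claim. For the second, take $v=n$ and $T=\lceil e^3n^{1+\eta}\rceil$, and apply (2). □

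For $n\ge3$, the choice $\eta=1/\ln n$ gives $D\le e^4n$ with halls of size $O(\log^2n)$. This matches Proposition 1(b) up to a constant. A small rate instead matches Proposition 1(a), including its leading constant.

**Theorem 5** *Fix $0<\delta\le1$. Use the harmonic hall with rate $c=\delta/4$ and capacity $\lfloor(1+\delta)\log_2n\rfloor$. Then $P(D\ge n^{9/\delta})\to0$ as $n\to\infty$, uniformly over games and searches.*

**Proof:** Let $T=\lceil\exp((1+\delta/2)b/c)\rceil$. For large $n$ this is at most $n^{9/\delta}$, and $cH_T=(1+\delta/2)b+O(1)$.

We first show that the capacity has little effect. Let $S_t^0\supseteq S_t$ be the set obtained from the same lifetimes with no capacity, and let $\bar S^0$ be its average size. Pair $r$ is refused only if $|S^0_r|\ge(1+\delta)b-1$. By the Chernoff bound, this has probability $e^{-\Omega(b)}$, uniformly in $r\le T$. Put
$$R=\frac1T\sum_{r\le T}(1-J_r)\bigl(\min(\tau_r,T)+cH_T\bigr).$$
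Since $\tau_r$ is independent of $J_r$, we have $ER\le2cH_Te^{-\Omega(b)}=o(1)$. Together with (3) and Chebyshev's inequality, this shows that with probability $1-o(1)$,
$$R\le1\quad\text{and}\quad \bar S\ge\bar S^0-R\ge(1+\delta/2)b-\sqrt b.\tag{6}$$

Take $f(1)=\ln2$ and $f(-1)=-\infty$, so that $e^{f(z)}-1=z$. Because $c\le1$, we have $p_j=c/j$ for all $j$. Lemma 2 then gives
$$\mathrm{All}(e^f-1)\le c\Lambda+R\le c(\ln n+2)+R .$$
If $D\ge T$, then $\mathrm{Obs}(f)=\bar S\ln2$. If (6) holds as well, then
$$\mathrm{Obs}(f)-\mathrm{All}(e^f-1)\ge(1+\delta/4-o(1))\ln n .$$
By Lemma 3, this has probability at most $n^{-\delta/4+o(1)}$. □

Champions need not defeat the whole hall. In an *$\varepsilon$-race*, we require only that their two win rates against the opposing halls sum to at least $1+\varepsilon$. There is no requirement when the halls are empty. The race ends when no such pair exists. At that point the halls, viewed as uniform mixed strategies, have duality gap less than $\varepsilon$, so each is within $\varepsilon$ of minimax optimal.

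**Theorem 6** *Let $0<\varepsilon\le1$ and $c=1/\varepsilon$. For every search, with probability tending to 1 as $n\to\infty$, the $\varepsilon$-race lasts at most $(n/\varepsilon)^{40/\varepsilon}$ generations, with halls of size $O(\varepsilon^{-2}\log(n/\varepsilon))$.*

**Proof:** Let $\ell=\ln(n/\varepsilon)$, which we may assume is at least 4, and let $T=\lceil e^{40\ell/\varepsilon}\rceil$. By (3), $m\ge38\ell/\varepsilon^2$, and $\bar S\ge m/2$ with probability $1-o(1)$.

Take $f(z)=\varepsilon z/4$. If $D\ge T$, then $\mathrm{Obs}(f)\ge\varepsilon^2\bar S/4$. Since $e^f-1\le f+f^2$ and $\sum_j|p_j-c/j|\le c\ln c$, Lemma 2 gives
$$\mathrm{All}(e^f-1)\le\frac\varepsilon4(c\Lambda+c\ln c)+\frac{\varepsilon^2m}{16}\le\frac{\ell+2}4+\frac{\varepsilon^2m}{16}.$$
When $D\ge T$ and $\bar S\ge m/2$, the exponent in Lemma 3 is at least $\varepsilon^2m/16-(\ell+2)/4\ge2\ell$. This has probability at most $1/n$. The size bound follows from (2). □

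### 4.5 Infinite Games

We return to the ordinary race and remove the bound on the number of strategies. Suppose a deterministic predictor is shown parasites one at a time. It predicts the outcome of each against an unknown fixed host, and is then told the truth. The least achievable worst-case number of errors is the *Littlestone dimension* of the hosts (Littlestone, 1988). We say that the game has dimension at most $d$ if both the hosts and the parasites have Littlestone dimension at most $d$. A finite game has dimension at most $\log_2n$.

Following Ben-David, Pál, and Shalev-Shwartz (2009), we turn the predictor into a *$q$-guesser* that is never told the truth. It reverses each prediction independently with probability $q$, outputs the result, and feeds that result back as if it were true. On histories consistent with no host, the predictor may answer arbitrarily. For any host and any sequence of $N$ parasites, the guesser is right on the whole sequence with probability at least
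$$q^d(1-q)^N,\tag{7}$$
since it suffices to reverse exactly the predictor's errors.

The next lemma takes the place of Lemma 2.

**Lemma 7** *In a game of dimension at most $d$, any sequences of champions satisfy $2U\ge\frac15\ln T-d-1$.*

**Proof:** Insert $1,\dots,T$ into a binary search tree in random order. Node $r$ is a proper ancestor of $t\neq r$ exactly when it is inserted first among the integers from $r$ to $t$. This has probability $1/(|t-r|+1)$ (Seidel & Aragon, 1996).

Let $N_t$ count the proper ancestors of $t$, and let $w_t$ count those ancestors $r$ with $A(x_t,y_r)\ne\operatorname{sign}(t-r)$. Averaged over $t$ and over the tree, $N_t$ is at most $2\ln T$ and $w_t$ is at most $2U$.

Fix the tree and start a walk at its root. At node $r$, halt with probability $q$. Otherwise obtain the $q$-guesser's output on $y_r$, and reverse it with probability $q$ without telling the guesser. Move right on $1$ and left on $-1$, discarding the walk if it leaves the tree.

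The walk reaches $t$ if it does not halt earlier, the guesser reproduces the outcomes of $x_t$, and exactly the $w_t$ misleading outcomes are reversed. By (7), it halts at $t$ with probability at least $q^{1+d+w_t}(1-q)^{3N_t}$. These $T$ probabilities sum to at most 1, so their geometric mean is at most $1/T$. Taking logarithms and averaging over trees, with $q=1/16$, gives
$$\ln T\le(1+d+2U)\ln16+6\ln(16/15)\ln T .$$
Finally, $(1-6\ln(16/15))/\ln16>1/5$. □

To replace Lemma 3 we use a second, imaginary sample, as Alon et al. (2021) do for uniform sampling.

**Theorem 8** *In a game of dimension at most $d$, the harmonic hall with $c=1$ satisfies, for every search,*
$$P(D\ge T)\le3\cdot150^d\,T^{-1/26}.$$
*So for $0<\gamma\le1/2$, with probability at least $1-\gamma$, the race lasts at most $(2^d/\gamma)^{O(1)}$ generations, with halls of size $O(d+\log(1/\gamma))$.*

**Proof:** Fix $t\le T$. For $r<t$ let $I_r=\mathbf 1[r\in S_t]$. Let the $I'_r$ be independent indicators with the same means $1/(t-r)$, independent of the run. Show a $q$-guesser, in order, those $y_r$ for which $I_r\ne I'_r$.

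A gambler starts with wealth 1. Whenever the guesser outputs $-1$, the gambler stakes everything, at even odds, on $I'_r=1$. Given the past, the guess, and the event $I_r\ne I_r'$, this bet is fair. So the expected final wealth is 1.

Suppose $D\ge T$. Then $\alpha_{tr}=-1$ implies $I_r=0$. If the guesser reproduces the outcomes of $x_t$, the gambler wins every bet and ends with $2^{B}$, where $B=\sum_rI'_r\mathbf 1[\alpha_{tr}=-1]$. At most $|S_t|+\sum_rI'_r$ parasites are shown, so (7) gives
$$E\Bigl[\mathbf 1[D\ge T]\;2^B(1-q)^{|S_t|+\sum_rI'_r}\Bigr]\le q^{-d}.$$
By Jensen's inequality, conditional on the run, this remains true when each $I'_r$ is replaced by $1/(t-r)$. The same holds with hosts and parasites exchanged. Taking the geometric mean of the $2T$ variables, with $q=1/100$, we obtain
$$E\Bigl[\mathbf 1[D\ge T]\;2^U\,0.99^{\bar S+H_T}\Bigr]\le100^d .$$

If $\bar S\le2H_T$, then Lemma 7 and $H_T\le1+\ln T$ give $2^U0.99^{\bar S+H_T}\ge\frac12\,2^{-d/2}T^{1/26}$. Hence
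$$P(D\ge T,\ \bar S\le2H_T)\le2\cdot150^dT^{-1/26}.$$
By (1) and convexity, $P(\bar S>2H_T)\le e^{(e-3)H_T}\le T^{-1/4}$. Adding these bounds proves the first claim, and (2) gives the second. □

By Proposition 1 with $n=2^d$, memory linear in $d$ and duration exponential in $d$ are both necessary.

## 5 Comparative Results

Both lower bounds in this section use games of one form. Let $\succ$ be an asymmetric relation on a set of *labels*. Both sides use the labels as strategies, and host $z$ defeats parasite $z'$ unless $z'\succ z$. The search will supply $x_t=y_t=z_t$. If $z_t\succ z_r$, then both champions of generation $t$ defeat their opponents from generation $r$.

### 5.1 Deterministic Rules

Call an archive rule *deterministic black-box* if its choices are a fixed function of generation numbers and of outcomes between champions that it has held at the same time, including newcomers. It may remember all such outcomes and may depend on $n$, but it cannot read genomes. Examples are sliding windows and exponentially spaced checkpoints. So is pruning by fitness, shared fitness, dominance, or equilibrium weight within the archive, with ties broken by age.

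A *schedule* assigns to each generation $r$ a *life*, the set of integers $\mathcal L_r=(r,\operatorname{end}(r)]$, where $r\le\operatorname{end}(r)\le\infty$. It has *width* at most $s$ if every generation lies in at most $s$ lives. Fix $s\ge1$ and put $W=s^2+s$.

**Lemma 9** *For any schedule of width at most $s$ on $\{1,\dots,T\}$, there are levels $\operatorname{lev}(r)\in\{0,\dots,s\}$ such that, for every $r$:*

1. *every $t\in\mathcal L_r$ has $\operatorname{lev}(t)\le\operatorname{lev}(r)+1$;*
2. *at most $W$ generations $t\in\mathcal L_r$ have $\operatorname{lev}(t)\ge\operatorname{lev}(r)$.*

**Proof:** Say that $t\in\mathcal L_r$ is *nested* in $r$ if $\operatorname{end}(t)\le\operatorname{end}(r)$. In that case $\mathcal L_t\subseteq\mathcal L_r$. At most $s$ members of $\mathcal L_r$ are not nested in $r$, since their lives all contain $\operatorname{end}(r)+1$.

Let the *height* of $r$ be the largest $h$ for which there is a chain $r=r_0,r_1,\dots,r_h$, each nested in the one before. The lives of $r_0,\dots,r_{h-1}$ all contain $r_h$, so heights are at most $s$.

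Start with all levels 0. While a condition fails for some $r$, raise the level of such an $r$ by one, always treating failures of condition 1 first. We claim that when condition 2 raises $r$ from level $i$ to $i+1$, the height of $r$ is at least $i+1$. We use induction on the sequence of raises.

At that moment, call $t\in\mathcal L_r$ *high* if its level is at least $i$. More than $W$ generations are high. None has level above $i+1$, because condition 1 holds. If $i=0$, some high generation is nested in $r$, and the claim follows. If $i\ge1$ and some nested high $t$ was last raised by condition 2, then $t$ has height at least $i$, and the claim follows again.

Otherwise every nested high $t$ was last raised by condition 1. So there is a $t'\in\mathcal L_t\subseteq\mathcal L_r$ whose level exceeds that of $t$. This forces $\operatorname{lev}(t)=i$ and $\operatorname{lev}(t')=i+1$. Since all nested high generations have level $i$, the generation $t'$ is not nested in $r$. There are at most $s$ choices of $t'$, and each lies in at most $s$ lives. So at most $s^2+s$ generations are high, a contradiction. This proves the claim.

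Thus condition 2 never produces a level above $s$, and condition 1 never increases the maximum level. The process must stop, and then both conditions hold. □

**Lemma 10** *There is an asymmetric relation $\succ$ on at most $50s^5$ labels with the following property. For every infinite schedule of width at most $s$, there are labels $z_1,z_2,\dots$ such that $z_t\succ z_r$ whenever $t\in\mathcal L_r$.*

**Proof:** A label is a triple $(i,u,v)$, with $0\le i\le s$ and with $u,v$ residues modulo $2W+1$. There are $(s+1)(2W+1)^2\le50s^5$ labels. Compare $z=(i,u,v)$ with $z'=(i',u',v')$ as follows.

- If $i'=i$, then $z\succ z'$ exactly when $u-u'\in\{1,\dots,W\}$.
- If $i'=i+1$, then $z\succ z'$ when $v-u'\in\{0,\dots,W\}$, and $z'\succ z$ otherwise.
- If $i'\ge i+2$, then $z\succ z'$.

Truncate the schedule at $T$ and take the levels of Lemma 9. Let $N_i(t)$ count the generations up to and including $t$ that have level at least $i$. For $t$ of level $i$, set
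$$z_t=\bigl(i,\,N_i(t),\,N_{i+1}(t)\bigr),$$
reducing the counts modulo $2W+1$.

Suppose $t\in\mathcal L_r$ and $\operatorname{lev}(r)=i$. Since $(r,t]\subseteq\mathcal L_r$, condition 2 gives $0\le N_i(t)-N_i(r)\le W$. By condition 1 there are four cases.

- If $\operatorname{lev}(t)\le i-2$, the third rule gives $z_t\succ z_r$.
- If $\operatorname{lev}(t)=i-1$, the second rule examines $N_i(t)-N_i(r)$ and gives $z_t\succ z_r$.
- If $\operatorname{lev}(t)=i$, this difference is at least 1, and the first rule gives $z_t\succ z_r$.
- If $\operatorname{lev}(t)=i+1$, the second rule examines $N_{i+1}(r)-N_{i+1}(t)$. This lies in $\{-W,\dots,-1\}$, so $z_t\succ z_r$.

Every finite initial segment can thus be labelled from the same finite set. König's lemma gives an infinite labelling. □

These labels resemble the bounded time-stamps of Israeli and Li (1993). Time-stamps must be assigned without knowledge of the future, and exponentially many are needed. Lemma 10 shows that polynomially many suffice when the schedule is known in advance.

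**Theorem 11** *For each $s\ge1$ there is a game with at most $50s^5$ strategies per side such that every deterministic black-box rule keeping at most $s$ champions in total has $D=\infty$ for some search.*

**Proof:** Use the game defined by Lemma 10. Simulate the rule on imaginary outcomes, in which the later champion always wins and the host wins within a generation. Let $\mathcal L_r$ be the set of generations in which at least one champion of generation $r$ is in a hall. This is a schedule of width at most $s$. Let the search supply its labels $z_t$.

If the rule holds champions from generations $r<t$ together, then $t\in\mathcal L_r$, so the later champion wins. Host $z_t$ defeats parasite $z_t$. By induction, the rule sees exactly the imaginary outcomes and follows the simulated schedule. Every champion therefore defeats the opposing hall, and the race never ends. □

### 5.2 Uniform Sampling

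Rosin and Belew test against current opponents and a uniform sample of the hall of fame. The analogue in our model stores every champion. In each generation, the role of a side's hall is played by its latest champion together with a fresh uniform sample of $s$ of its champions, or all of them if there are fewer.

**Theorem 12** *Let $s\ge1$ and $K=\lfloor n/(2s+2)^2\rfloor\ge1$. Under this rule, some game and search give $D\ge\lfloor e^{K/(15s)-1}\rfloor$ with probability at least $1-e^{-K/2}$.*

**Proof:** A label is a triple $(i,u,v)$, with level $0\le i<K$ and colors $u,v$ from a set of size $2s+2$. Say that $(i,u,v)$ *follows* $(i',u',v')$ if $v=u'$. If exactly one of two labels follows the other, it is the greater under $\succ$. If neither follows the other, a label of strictly higher level is the greater.

The search starts at level 0. In generation $t\ge2$ it sets $v_t=u_{t-1}$, and chooses $u_t$ different from $v_r$ for each of the at most $2s+1$ tested generations $r$. Its level is one more than the largest level in the two random samples. No tested label follows $z_t$. Also $z_t$ follows $z_{t-1}$, and has a higher level than every sampled label. So $z_t\succ z_r$ for all tested $r$, and the race continues until level $K$ is needed.

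Let $T=\lfloor e^{K/(15s)-1}\rfloor$, which we may assume is positive. Needing level $K$ by generation $T$ requires a chain $t_0<\dots<t_K\le T$ in which each generation is sampled by the next. Generation $t$ samples a given earlier generation with probability at most $2s/(t-1)$, independently across $t$. Since $H_T\le K/(15s)$, the expected number of chains is at most
$$T\,\frac{(2sH_T)^K}{K!}\le T\,(2e/15)^K\le Te^{-K}\le e^{-K/2}.\qquad\square$$

Table 1 collects the bounds for finite games.

| Rule | Hall size | Worst-case duration |
|---|---|---|
| Keep everything | up to $2n$ | $\Theta(n)$ |
| Any rule | at most $b-2\log_2b$ | infinite |
| Deterministic black-box | at most $(n/50)^{1/5}$ in total | infinite |
| Latest plus uniform sample | $s+1$, with $s^3=o(n)$ | at least $\exp(\Omega(n/s^3))$ |
| Harmonic, with capacity | $(1+\delta)b$, fixed $0<\delta\le1$ | at most $n^{9/\delta}$ |
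| Harmonic | $O(b/\eta)$, $0<\eta\le1$ | $O(n^{1+\eta})$ |
| Harmonic | $O(b^2)$ | $\Theta(n)$ |

Table 1: Memory and Duration with $n=2^b$ Strategies per Side (with high probability, for randomized rules)

## 6 Interpretation

### 6.1 Perfect Strategies and Teaching Sets

Suppose some host is *perfect*, meaning that it defeats every parasite. Suppose also that there is a *teaching set* of $k$ parasites, such that every imperfect host loses to one of them. Let the parasite champions be teams of $k$ parasites, where a team defeats a host if any member does.

The perfect host can always be supplied. The teaching set can be supplied as long as every host in the hall is imperfect. So this race can end only with a perfect host in the hall.

There are at most $n^k$ teams, while $V\le n$. For $0<\eta\le1$, apply Theorem 4 with $n^k$ as the number of strategies, $v=n$, and $c=2(k+1)/\eta$. With probability at least $1-2/n$, a perfect host is found within $e^3n^{1+\eta}$ generations, using halls of $O(kb/\eta)$ hosts and teams.

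A small teaching set does not remove the lower bounds. To any of those games we can add a perfect host, and a parasite that defeats all other hosts. The teaching set then has size 1, but a worst-case search need never supply either addition.

### 6.2 Short Runs

Our durations are polynomial in the number of strategies, and hence exponential in the genome length. Proposition 1(b) shows that worst-case search makes this unavoidable. Theorem 4 nevertheless applies at every horizon. Take $c=4\ln n$ and any $T\ge2$. With probability at least $1-1/n$, either the race ends before completing $T$ generations, or its diagram has more than $T/55$ distinct rows and more than $T/55$ distinct columns. A hall of expected size $O(b\log T)$ thus forces new behavior in a constant fraction of the generations. In Theorem 11, the number of distinct champions stays bounded forever.

### 6.3 Limits of the Model

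We count generations and ignore the cost of finding each champion. In the terms of Rosin and Belew, our results concern coevolutionary difficulty and say nothing about search difficulty. The searches in Section 5 are adversarial, so a particular genetic algorithm may do well with a deterministic archive or with uniform sampling. Theorem 11 also does not cover rules that read genomes or play games against individuals other than champions.

## 7 Conclusion

Under worst-case search, the smallest hall of fame that prevents cycling in every finite win/lose game has about one member per bit of the genome. Random lifetimes with a $1/j$ tail reach this limit. With somewhat more memory, they also match the worst-case speed of a hall that never forgets. Deterministic black-box rules need exponentially more memory, because the search can anticipate what they will forget.

Two quantitative questions remain open. One is the best duration attainable with $(1+\delta)\log_2n$ places. The other is the exact memory required by deterministic black-box rules, which lies between order $n^{1/5}$ and order $n$.

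## References

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., & Yogev, E. (2021). Adversarial laws of large numbers and optimal regret in online classification. *Proceedings of the 53rd ACM Symposium on Theory of Computing.*

Assos, A., Attias, I., Dagan, Y., Daskalakis, C., & Fishelson, M. (2023). Online learning and solving infinite games with an ERM oracle. arXiv:2307.01689.

Bansal, T., Pachocki, J., Sidor, S., Sutskever, I., & Mordatch, I. (2018). Emergent complexity via multi-agent competition. *International Conference on Learning Representations.*

Ben-David, S., Pál, D., & Shalev-Shwartz, S. (2009). Agnostic online learning. *Proceedings of the 22nd Conference on Learning Theory.*

Ben-Eliezer, O., & Yogev, E. (2020). The adversarial robustness of sampling. *Proceedings of the 39th ACM Symposium on Principles of Database Systems.*

de Jong, E.D. (2007). A monotonic archive for Pareto-coevolution. *Evolutionary Computation* 15:1.

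Erdős, P. (1963). On a problem in graph theory. *The Mathematical Gazette* 47.

Ficici, S.G., & Pollack, J.B. (2003). A game-theoretic memory mechanism for coevolution. *Genetic and Evolutionary Computation Conference.* Springer.

Fishelson, M., & Mohri, M. (2026). High-dimensional online calibration from harmonic weights. arXiv:2610.07740.

Israeli, A., & Li, M. (1993). Bounded time-stamps. *Distributed Computing* 6:4.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2:4.

McMahan, H.B., Gordon, G.J., & Blum, A. (2003). Planning in the presence of cost functions controlled by an adversary. *Proceedings of the Twentieth International Conference on Machine Learning.*

Rosin, C.D., & Belew, R.K. (1996). A competitive approach to game learning. *Proceedings of the Ninth Annual Conference on Computational Learning Theory.* ACM.

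Rosin, C.D., & Belew, R.K. (1997). New methods for competitive coevolution. *Evolutionary Computation* 5:1. Also Technical Report CS96-491, University of California, San Diego.

Seidel, R., & Aragon, C.R. (1996). Randomized search trees. *Algorithmica* 16.

*Sharp bounds for high-dimensional online calibration.* (2027). arXiv:2612.46695.

Stein, E.M., & Weiss, G. (1959). An extension of a theorem of Marcinkiewicz and some of its applications. *Journal of Mathematics and Mechanics* 8:2.
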